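# Step sizes and their order in the ergodic-splitting method for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid ergodic-splitting method treats equilibrium problems whose bifunction is concave in the first variable and is a sum of two $\tau$-Hölder bifunctions, each convex in the second. On solvable problems its averaged iterates are known to converge when $\sum\lambda_n=\infty$ and $\sum\lambda_n^{2/(2-\tau)}<\infty$. We ask whether this exponent is the right one. For $0<\tau<1$ the answer depends on the order of the steps. A nonincreasing, vanishing, nonsummable step sequence gives convergence on every such problem in $\mathbb R^m$, $m\ge2$, if and only if $\sum\lambda_n^{1+\tau}<\infty$. On compact planar sets this criterion holds in any order. In $\mathbb R^3$ it does not: we construct one monotone problem on which, for every $0<\alpha\le1-\tau/2$, some rearrangement of $\{n^{-\alpha}\}$ makes the averages diverge.

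**Keywords** Equilibrium problem · splitting method · ergodic method · Hölder continuity · rearrangement of step sizes

**Mathematics Subject Classification** 65K10 · 65K15 · 90C33

## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb R^m$, we study the equilibrium problem
$$\text{find } x\in C \text{ such that } f(x,y)\ge0\quad\forall y\in C,\tag{EP}$$
and write $S$ for its solution set. Here $f=f_1+f_2$, and both components vanish on the diagonal. Optimization problems, variational inequalities and Nash games can all be put in this form [5].

Combining the auxiliary problem principle [12] with averaging in the style of Passty [15], Hai [8] proposed the following method. One takes a proximal step of size $\lambda_n$ for $f_1$, then one for $f_2$, and averages the iterates with the weights $\lambda_n$. Suppose that $f$ is pseudo-monotone and concave in $x$, that the $f_i$ are $\tau$-Hölder and convex in $y$, and that $S\neq\emptyset$. The argument of [8, Theorem 1 and Remark 1] shows that the averages converge to a solution if
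$$\sum\lambda_n=\infty,\qquad\sum\lambda_n^{p}<\infty,\qquad p:=\frac2{2-\tau}.\tag{1}$$

Hölder conditions also underlie the splitting methods in [1, 9], and ergodic methods are studied further in [2]. The later works [7, 13, 14] avoid Hölder continuity by changing the method, dividing the steps by norms of diagonal subgradients. The analyses in [13, 14] need these subgradients to be bounded on bounded sets, which already fails for $x^\tau-y^\tau$ on $[0,1]$ when $\tau<1$. To our knowledge, (1) has been neither improved nor shown to be sharp for the Hölder class.

Is $p$ the right exponent? Condition (1) does not depend on the order of the steps, but the answer does. For nonincreasing steps the exact condition is $\sum\lambda_n^{1+\tau}<\infty$, and $1+\tau>p$ whenever $0<\tau<1$. For steps in arbitrary order, $p$ cannot be increased. For $0<\tau<1$, $m\ge3$ and the steps $n^{-\alpha}$, we obtain a complete classification.

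| Range of $\alpha$ | Orderings that give convergence on every problem |
|---|---|
| $1-\tau/2<\alpha\le1$ | all, as in [8] |
| $1/(1+\tau)<\alpha\le1-\tau/2$ | the decreasing one, but not all |
| $0<\alpha\le1/(1+\tau)$ | none |

The reason is geometric. A single proximal step can have length $\lambda_n^{1/(2-\tau)}$, which is what produces $p$. However, a step much longer than $\lambda_n$ must approach a fixed relative interior point of $C$, and the iterates need time to move away again. With nonincreasing step sizes this makes long steps rare. After a rearrangement, the way back can be covered by tiny steps that add almost nothing to $\sum\lambda_n^{1+\tau}$.

Bounding length by means of an interior ball is a classical device for monotone evolution equations and Fejér sequences [3, 6]. The order of steps is known to matter in finite-horizon analyses of gradient descent with long steps, and the hard instances of Ma and Chen [11] also send selected steps along a chain of prescribed points. Here the steps vanish, the dimension is three, and convergence itself is at stake.

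Section 2 collects the definitions. Section 3 treats nonincreasing steps and finds the exact worst-case rate of the method on compact sets. Section 4 contains the rearrangement theorem and shows that, among compact sets, it needs dimension three.

## 2 Preliminaries

**Definition 1** A bifunction $g:C\times C\to\mathbb R$ is called

(a) monotone if $g(x,y)+g(y,x)\le0$ for all $x,y\in C$;

(b) $\tau$-Hölder with constant $Q$, where $0<\tau\le1$, if
$$|g(x,y)-g(x',y')|\le Q(\|x-x'\|^\tau+\|y-y'\|^\tau)\quad\forall x,x',y,y'\in C.$$

**Definition 2** A *step sequence* is a sequence of positive numbers with $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

**Lemma 1** (See [3, Chapter 5]) If $W_n,\varepsilon_n\ge0$, $\sum\varepsilon_n<\infty$ and $W_{n+1}\le(1+\varepsilon_n)W_n+\varepsilon_n$, then $\{W_n\}$ converges.

Concavity in the first variable is known to act as a substitute for monotonicity [10]. The following form of this fact lets us drop the pseudo-monotonicity assumed in [8].

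**Proposition 1** Let $f$ be continuous, concave in its first variable and zero on the diagonal. Then $S$ is closed and convex, and $f(x,x^*)\le0$ for all $x\in C$, $x^*\in S$.

*Proof* The set $S$ is an intersection of superlevel sets of continuous concave functions. For $x_t=(1-t)x^*+tx$ with $0<t<1$,
$$0=f(x_t,x_t)\ge(1-t)f(x^*,x_t)+tf(x,x_t)\ge tf(x,x_t).$$
Divide by $t$ and let $t\to0$. ∎

## 3 The algorithm with nonincreasing steps and its convergence

**Assumption 1** The bifunctions $f_1,f_2$ vanish on the diagonal, and

(a) $f(\cdot,y)$ is concave for each $y\in C$;

(b) $f_1(x,\cdot)$ and $f_2(x,\cdot)$ are convex for each $x\in C$;

(c) $f_1$ and $f_2$ are $\tau$-Hölder with constant $Q$;

(d) $S\ne\emptyset$.

**Algorithm 1** (See [8]) Take $x^1\in C$. For $n=1,2,\dots$ compute
$$y^n=\operatorname{argmin}\{\lambda_nf_1(x^n,y)+\tfrac12\|y-x^n\|^2:y\in C\},$$
$$x^{n+1}=\operatorname{argmin}\{\lambda_nf_2(y^n,y)+\tfrac12\|y-y^n\|^2:y\in C\},$$
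$$z^n=\frac{\sum_{k=1}^n\lambda_kx^k}{\sum_{k=1}^n\lambda_k}.$$

In [8] the norm comes from a positive definite matrix. A linear change of variables reduces that case to the one above. In all our counterexamples $f$ is monotone, so those in $\mathbb R^m$ satisfy every hypothesis that [8] places on the problem.

We call a step sequence *admissible in $\mathbb R^m$* if $\{z^n\}$ converges to a solution for every problem in $\mathbb R^m$ satisfying Assumption 1 and every $x^1$. The two minimizations are called *half-steps*. Put
$$h_n=\max\{\|y^n-x^n\|,\|x^{n+1}-y^n\|\}.$$

The next lemma is the argument of [8], with the actual length $h_n$ kept in the error term.

**Lemma 2** Let Assumption 1 hold and let $\{\lambda_n\}$ be a step sequence.

(a) $h_n\le(Q\lambda_n)^{1/(2-\tau)}$. In particular $\lambda_nh_n^\tau=O(\lambda_n^p)$.

(b) For all $y\in C$,
$$\|x^{n+1}-y\|^2\le\|x^n-y\|^2+2\lambda_nf(x^n,y)+6Q\lambda_nh_n^\tau.$$

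(c) If $\sum\lambda_nh_n^\tau<\infty$, then $\{z^n\}$ converges to a point of $S$.

*Proof* A half-step from $u$ to $v$ satisfies the optimality condition
$$\langle u-v,y-v\rangle\le\lambda_n\big(f_i(u,y)-f_i(u,v)\big)\quad\forall y\in C.\tag{2}$$
Taking $y=u$ gives
$$\|u-v\|^2\le-\lambda_nf_i(u,v)\le Q\lambda_n\|u-v\|^\tau,\tag{3}$$
which proves (a). From (2) we also get
$$\|v-y\|^2\le\|u-y\|^2+2\lambda_nf_i(u,y)+2Q\lambda_nh_n^\tau.$$
Adding this for the two half-steps and using $f_2(y^n,y)\le f_2(x^n,y)+Qh_n^\tau$ yields (b). Summation and concavity then give
$$-f(z^n,y)\le\frac{\|x^1-y\|^2+6Q\sum_{k\le n}\lambda_kh_k^\tau}{2\sum_{k\le n}\lambda_k}.\tag{4}$$
Since $h_k\to0$, every cluster point of $\{z^n\}$ lies in $S$.

Under the hypothesis of (c), part (b), Proposition 1 and Lemma 1 show that $\|x^n-x^*\|$ converges for each $x^*\in S$. Hence $\{z^n\}$ is bounded. If $q,q'$ are two of its cluster points, then $\langle x^n,q-q'\rangle$ converges, and so does $\langle z^n,q-q'\rangle$. This forces $q=q'$. ∎

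Fix a point $\bar x$ in the relative interior $\operatorname{ri}C$, and $r>0$ such that $C$ contains every point of its affine hull within distance $r$ of $\bar x$. Put $V_n=\|x^n-\bar x\|^2$.

**Lemma 3** Under the hypotheses of Lemma 2 there is a constant $M$, depending only on $Q,\tau,r$ and an upper bound for the steps, such that
$$2rh_n\le V_n-V_{n+1}+M\lambda_n(1+V_n).$$

*Proof* Consider a half-step from $u$ to $v\ne u$. In (2) take $y=\bar x+r(u-v)/\|u-v\|\in C$. Since $2\langle u-v,\bar x-v\rangle\ge\|v-\bar x\|^2-\|u-\bar x\|^2$, we obtain
$$2r\|u-v\|\le\|u-\bar x\|^2-\|v-\bar x\|^2+2Q\lambda_n\big((\sqrt{V_n}+h_n+r)^\tau+h_n^\tau\big).$$
This also holds when $v=u$. Add the two half-steps and bound $h_n$ on the right by Lemma 2(a). ∎

**Theorem 1** Every nonincreasing step sequence with $\sum\lambda_n^{1+\tau}<\infty$ is admissible in $\mathbb R^m$ for all $m$.

*Proof* Distinguishing the cases $h_n\le\lambda_n$ and $h_n>\lambda_n$, we see that
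$$\lambda_nh_n^\tau\le\lambda_n^{1+\tau}+\lambda_n^\tau h_n.\tag{5}$$
By Lemma 3 and $\lambda_{n+1}\le\lambda_n$, with $M_1=1+M/(2r)$,
$$\lambda_nh_n^\tau\le\frac{\lambda_n^\tau V_n-\lambda_{n+1}^\tau V_{n+1}}{2r}+M_1\lambda_n^{1+\tau}(1+V_n).\tag{6}$$
Fix $x^*\in S$ and let $W_n=\|x^n-x^*\|^2+(3Q/r)\lambda_n^\tau V_n$. Lemma 2(b), Proposition 1 and (6) give
$$W_{n+1}\le W_n+6QM_1\lambda_n^{1+\tau}(1+V_n).$$
As $V_n\le2W_n+2\|x^*-\bar x\|^2$, Lemma 1 shows that $\{W_n\}$ and $\{V_n\}$ are bounded. Summing (6) gives $\sum\lambda_nh_n^\tau<\infty$, and Lemma 2(c) applies. ∎

The summability condition is necessary in any order, and finite dimension cannot be dropped.

**Theorem 2** Let $\{\lambda_n\}$ be a step sequence. In each of the following cases there are a problem satisfying Assumption 1, with $f=0$, and a starting point for which $\{z^n\}$ diverges.

(a) $\sum\lambda_n^{1+\tau}=\infty$ and $C=[0,1]\times[-1,1]$.

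(b) $\tau<1$, $\sum\lambda_n^p=\infty$, and $C$ is a suitable compact convex subset of a Hilbert space.

*Proof* In case (a) let $U=[0,1]$ and $\psi(u)=u$. In case (b) let
$$U=\{u\in\ell^2:0\le u_k\le2^{-k},\ k\ge1\},\qquad\psi(u)=\sum_k2^{k(1-\tau)}u_k.$$
This $\psi$ is $\tau$-Hölder, because $\sum_k2^{k(1-\tau)}\min\{2^{-k},\delta\}=O(\delta^\tau)$.

Let $\mathcal G$ be the set of functions $G$ on $[0,1]$ with $G(0)=0$ and $|G(s)-G(t)|\le|s-t|^\tau$. It is complete in the uniform metric. On $C=U\times[-1,1]$ define, for $G\in\mathcal G$,
$$f_2\big((u,w),(u',w')\big)=\psi(u')-\psi(u)-G(\|u\|)(w'-w),\qquad f_1=-f_2.$$
Assumption 1 holds, and the half-steps can be computed coordinatewise. Starting from $x^1=0$, we find $x^n=(0,w_n)$, $y^n=(\tilde u^n,w_n)$ and
$$w_{n+1}=\Pi\big(w_n+\lambda_nG(\rho_n)\big),\qquad\rho_n=\|\tilde u^n\|,$$
where $\Pi$ is the projection onto $[-1,1]$.

In case (a), $\rho_n=\min\{1,\lambda_n\}$. In case (b), $\tilde u^n_k=\min\{2^{-k},\lambda_n2^{k(1-\tau)}\}$. For $\lambda_n<1$, the index $k$ with $2^{-k}\le\lambda_n^{1/(2-\tau)}<2^{1-k}$ then gives $\rho_n\ge\frac12\lambda_n^{1/(2-\tau)}$. In both cases $\rho_n$ is independent of $G$, $\rho_n\to0$ and $\sum\lambda_n\rho_n^\tau=\infty$.

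The last coordinate $\bar w_n$ of $z^n$ depends continuously on $G$. If $G(s)=s^\tau$ near $0$, then $w_n=1$ eventually, so $\bar w_n\to1$. Such functions are dense in $\mathcal G$, since $\min\{G(s)+\varepsilon,s^\tau\}$ is one of them and lies within $\varepsilon$ of $G$. Hence for each $N$ the set
$$\{G:\bar w_n>1/2\text{ for some }n\ge N\}$$
is open and dense. By symmetry the same holds with $\bar w_n<-1/2$. Baire's theorem gives a $G$ in all these sets. ∎

Thus, for $m\ge2$, a nonincreasing step sequence is admissible in $\mathbb R^m$ exactly when $\sum\lambda_n^{1+\tau}<\infty$. The same estimates determine the rate of the method in terms of $\operatorname{gap}(z)=\sup_{y\in C}(-f(z,y))$.

**Corollary 1** Let Assumption 1 hold with $C$ compact. If $\lambda_1=\dots=\lambda_N=N^{-1/(1+\tau)}$, then
$$\operatorname{gap}(z^N)\le M_2N^{-\tau/(1+\tau)},$$
where $M_2$ depends only on $C,Q,\tau$. Conversely, for any positive $\lambda_1,\dots,\lambda_N$ there are a monotone problem on $[0,1]\times[-1,1]$, satisfying Assumption 1 with $Q$ independent of $N$, and a starting point such that $\operatorname{gap}(z^N)\ge N^{-\tau/(1+\tau)}$.

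*Proof* The upper bound follows by summing (6) and inserting the result in (4).

For the lower bound put $\varepsilon=N^{-\tau/(1+\tau)}$. In the example of Theorem 2(a), take $G(s)=s^\tau$, add $\varepsilon(w'-w)$ to $f_2$, and start at $(0,1)$. Then $w_{n+1}=\Pi(w_n+\lambda_n(\rho_n^\tau-\varepsilon))$. An iteration can decrease $w_n$ only if $\lambda_n^\tau<\varepsilon$, and then by at most $\varepsilon^{1+1/\tau}=1/N$. Hence $\bar w_N\ge0$ and $\operatorname{gap}(z^N)=\varepsilon(1+\bar w_N)\ge\varepsilon$. ∎

**Remark 1** Inserting only Lemma 2(a) in (4) gives the rate $N^{-\tau/2}$. For $\tau=1/2$, Corollary 1 improves $N^{-1/4}$ to $N^{-1/3}$, with a constant that depends on the shape of $C$.

## 4 The algorithm with rearranged steps

**Theorem 3** Let $0<\tau<1$. There exist a compact convex set $C\subset\mathbb R^3$, bifunctions satisfying Assumption 1 with $f$ monotone, and a point $x^1\in C$ with the following property. For every $\alpha\in(0,1-\tau/2]$, some rearrangement of $\{n^{-\alpha}\}$ makes $\{z^n\}$ diverge.

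We first build a planar problem on a polygon with infinitely many vertices. From a vertex, a suitable half-step jumps to the next vertex, where the other component triggers a longer jump. A third coordinate will record the splitting errors of these jumps.

Let $\gamma_j=\gamma j^{-1/\tau}$, with $\gamma$ chosen so that $\sum_{j\ge1}\gamma_j=1$, and let $\sigma_j=\sum_{l\ge j}\gamma_l\in(0,1]$. For $j\ge0$ put
$$\xi_j=2^{-j},\qquad\eta_j=\sum_{l>j}\sigma_l\xi_l,\qquad P_j=(\xi_j,\eta_j).$$
Since $P_{j-1}-P_j=\xi_j(1,\sigma_j)$, these points are the vertices of the graph of a convex function. Let $D$ be the convex hull of $0$ and all the $P_j$. It is compact, and each $(\xi,\eta)\in D$ satisfies $0\le\eta\le\xi\le1$ and
$$\eta-\eta_j\ge\sigma(\xi-\xi_j)\qquad\forall j\ge1,\ \sigma\in[\sigma_{j+1},\sigma_j].\tag{7}$$

For $j\ge1$ let $\ell_j$ be the affine function whose graph contains $P_{j+1}$ and $P_{j-1}$. Its slope is $(\sigma_{j+1}+2\sigma_j)/3$, so $d_j:=\ell_j(\xi_j)-\eta_j=\gamma_j\xi_j/3$. For $u=(\xi,\eta)\in D$ define
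$$a_j(u)=\frac{\max\{0,\ell_j(\xi)-\eta\}}{d_j},\qquad b_j(u)=\max\Big\{0,1-\frac{\xi}{\xi_{j-1}}\Big\}.$$
Both functions are convex, take values in $[0,1]$, and are Lipschitz with constant $2/d_j$. Moreover $a_j(P_j)=1$, and $a_j(u)=0$ unless $\xi_{j+1}<\xi<\xi_{j-1}$.

With $H_j=\xi_j^\tau/j=(3d_j/\gamma)^\tau$, set
$$F(s,t,b)=(1+2s)(t-s)+\frac{(t-s)^2}{2-b},\qquad g_j(u,v)=H_jF\big(a_j(u),a_j(v),b_j(v)\big).$$
For $u=(\xi,\eta)$ and $v=(\xi',\eta')$ in $D$, let
$$\varphi_1(u,v)=-(\xi'-\xi)+\sum_{j\text{ odd}}g_j(u,v),\qquad\varphi_2(u,v)=2(\xi'-\xi)+\sum_{j\text{ even}}g_j(u,v).$$

**Lemma 4** The bifunctions $\varphi_1,\varphi_2$ satisfy Assumption 1 on $D$. Their sum $\varphi$ is monotone, $0$ is a solution, and $\varphi(u,0)\le-\xi$.

*Proof* On $[0,1]^3$ put $\kappa=1/(2-b)\in[\frac12,1]$. Then
$$F_t=1+2s+2\kappa(t-s)>0,\qquad F_b=\kappa^2(t-s)^2\ge0,$$
$$F_s=-1+2t(1-\kappa)-2s(2-\kappa)\le0,\qquad F_{ss}<0.$$
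Also $F$ is jointly convex in $(t,b)$, being an affine function plus a quadratic-over-linear one. Hence $g_j$ is concave in $u$ and convex in $v$. It vanishes whenever $a_j(u)=a_j(v)$. It is monotone because, with $\kappa'=1/(2-b')$,
$$F(s,t,b)+F(t,s,b')=(\kappa+\kappa'-2)(t-s)^2\le0.$$

At each pair $(u,v)$ at most four of the $g_j$ are nonzero. If the pair moves a distance $\delta$, then $g_j$ changes by $O(H_j\min\{1,\delta/d_j\})=O(\delta^\tau)$, uniformly in $j$. So $\varphi_1$ and $\varphi_2$ are $\tau$-Hölder.

Finally, $F(0,t,b)\ge0$ gives $\varphi(0,u)\ge\xi\ge0$, and monotonicity gives $\varphi(u,0)\le-\xi$. ∎

**Lemma 5** Let $j\ge2$.

(a) Let $i=1$ if $j$ is odd and $i=2$ if $j$ is even. If $48j\xi_j^{2-\tau}\le\lambda\le i\xi_j$, then the half-step for $\varphi_i$ of size $\lambda$ takes $P_j$ to $P_{j-1}$.

(b) If $j$ is even and $\lambda\in J_j:=[\xi_j+\sigma_{j+1}\eta_j,\ \xi_j+\sigma_j\eta_j]$, then the half-step for $\varphi_1$ of size $\lambda$ takes $0$ to $P_j$.

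*Proof* (a) We compare the objective at $v=(\xi,\eta)\in D$ with its value at $P_{j-1}$. Put $\delta=\xi-\xi_{j-1}$ and $\delta_-=\max\{0,-\delta\}$. For $l\ne j$ of the same parity as $j$, we have $g_l(P_j,v)\ge0=g_l(P_j,P_{j-1})$. Next,
$$g_j(P_j,v)-g_j(P_j,P_{j-1})\ge H_j\big(F(1,0,b_j(v))-F(1,0,0)\big)\ge\frac{H_jb_j(v)}4=\frac{H_j\delta_-}{8\xi_j}.$$
By convexity and (7) at the vertex $P_{j-1}$,
$$\tfrac12\|v-P_j\|^2-\tfrac12\|P_{j-1}-P_j\|^2\ge\langle P_{j-1}-P_j,v-P_{j-1}\rangle\ge\xi_j(1+\sigma_j^2)\delta.$$
The lower bound on $\lambda$ says that $\lambda H_j/(8\xi_j)\ge6\xi_j$. Thus the objective difference is at least $\beta\delta+6\xi_j\delta_-$, where
$$\beta=\xi_j(1+\sigma_j^2)-\lambda\ \text{ if }i=1,\qquad\beta=\xi_j(1+\sigma_j^2)+2\lambda\ \text{ if }i=2.$$
In both cases $0\le\beta\le6\xi_j$, so the difference is nonnegative.

(b) Write $\lambda=\xi_j+\sigma\eta_j$ with $\sigma\in[\sigma_{j+1},\sigma_j]$. By (7), the vector $(\lambda,0)-P_j=\eta_j(\sigma,-1)$ is an outward normal to $D$ at $P_j$. So $P_j$ minimizes $-\lambda\xi+\frac12\|v\|^2$ over $v=(\xi,\eta)\in D$. The remaining terms $g_l(0,\cdot)$, with $l$ odd, are nonnegative and vanish at $P_j$. ∎

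*Proof of Theorem 3* Let $G(\xi)=\xi^\tau\cos(\frac\pi2\log_2\xi)$ and $G(0)=0$. Since $G'(\xi)=O(\xi^{\tau-1})$, this function is $\tau$-Hölder on $[0,1]$. It satisfies
$$|G|\le1,\qquad G(\xi_{2k})=(-1)^k4^{-k\tau},\qquad G(\xi_{2k+1})=0.$$
Let $C=D\times[-9,9]$ and $x^1=0$. For $x=(u,w)$ and $y=(v,w')$, with $u=(\xi,\eta)$, define
$$f_1(x,y)=\varphi_1(u,v)+G(\xi)(w'-w),\qquad f_2(x,y)=\varphi_2(u,v)-G(\xi)(w'-w).$$
By Lemma 4, Assumption 1 holds and $f(x,y)=\varphi(u,v)$ is monotone.

The planar part $u$ follows Algorithm 1 for $\varphi_1,\varphi_2$, independently of $w$. If $|w|\le7$, an iteration of size $\lambda\le1$ changes $w$ by exactly
$$\lambda\big(G(\tilde\xi)-G(\xi)\big),\tag{8}$$
where $\tilde\xi$ is the first coordinate after the first half-step. All our iterations will start with $|w|\le5$.

Fix $0<\alpha\le1-\tau/2=1/p$. Call the term $n^{-\alpha}$ *even* or *odd* according to the parity of $n$. The rearrangement is built in four steps.

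**Step 1.** *Given a state with $|w|\le9/2$, numbers $0<\delta\le1/2$ and $T>0$, and finitely many excluded terms, there is a finite string of distinct, nonexcluded odd terms with the following properties. Its sum is at least $T$, it ends with $\|u\|\le\delta$, and along it $w$ moves by at most $\delta$.* We call such a string a *return*.

*Proof of Step 1.* The odd terms tend to zero and have infinite sum. Taking disjoint blocks of sum between $1$ and $2$ far enough out, we obtain available terms $\nu_l$ with $\sum\nu_l=\infty$ and $\sum\nu_l^p$ as small as we wish. Run the algorithm with them. By (8) and Lemma 2(a), the total movement of $w$ is $O(\sum\nu_l^p)$.

Let $\xi^{(l)}$ be the first coordinate of the $l$-th planar iterate. Lemma 2 for the planar problem with $y=0$, together with $\varphi(u,0)\le-\xi$, gives $\sum\nu_l\xi^{(l)}<\infty$. Hence $\liminf\xi^{(l)}=0$. Since $\|u\|\le\sqrt2\,\xi$ on $D$, we can stop at a suitable late index.

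For the next step put
$$L_k=96k\,4^{-k(2-\tau)},\qquad I_k=[L_k,2L_k],\qquad e_k=L_k4^{-k\tau}=96k\,16^{-k}.$$
The intervals $I_k$ are disjoint, and $e_{k+1}\le e_k/8$. Choose $k_0$ so that $2L_k\le\xi_{2k+1}$ and $e_k\le1/16$ for all $k\ge k_0$.

**Step 2.** *Let $k\ge k_0$, and let $K>k$ satisfy $2\cdot4^{-K}\le e_k/7$. Fix one step from each of $J_{2K},I_{K-1},\dots,I_k$, in this order. If they are applied with $|w|\le 19/4$ and $u$ close enough to $0$, then $w$ stays within $3e_k$ of its initial value, and its total change satisfies $(-1)^k\Delta w>e_k/2$.* We call such a string a *cascade of level $k$*.

*Proof of Step 2.* First let $u=0$. Since $J_{2K}\subset[\xi_{2K},2\xi_{2K}]$ and $L_K\le\xi_{2K}$, Lemma 5 shows that the first iteration is
$$0\to P_{2K}\to P_{2K-1}.$$
It changes $w$ by at most $2\cdot4^{-K}\le e_k/7$.

A step $\lambda\in I_l$ satisfies the conditions of Lemma 5(a) for both $j=2l+1$ and $j=2l$. It therefore produces
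$$P_{2l+1}\to P_{2l}\to P_{2l-1}.$$
By (8) it changes $w$ by $(-1)^l\lambda4^{-l\tau}$, whose absolute value lies in $[e_l,2e_l]$.

Since $\sum_{l>k}2e_l\le2e_k/7$, we get $(-1)^k\Delta w\ge4e_k/7$, and all partial changes are at most $17e_k/7$ in absolute value. A half-step is the unique minimizer of a jointly continuous function over a compact set, so it depends continuously on its starting point. The claimed bounds therefore hold for $u$ near $0$.

**Step 3.** *Suppose finitely many terms have been used, $|w|\le4$, and $\theta\in\{-1,1\}$. Then a finite string of unused terms leads to $|w-\theta|\le1/4$.*

*Proof of Step 3.* The number $N_k$ of even terms in $I_k$ satisfies
$$N_k\sim\tfrac12(1-2^{-1/\alpha})L_k^{-1/\alpha}.$$
Thus $N_{k+1}\ge2N_k$ for large $k$. Since $1/\alpha\ge p$, there is $c>0$ such that, for large $k$,
$$N_ke_k\ge cL_k^{-p}e_k=c(96k)^{1-p}.$$
As $p<2$, it follows that
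$$\sum_{k\text{ even}}\lfloor N_k/2\rfloor e_k=\sum_{k\text{ odd}}\lfloor N_k/2\rfloor e_k=\infty.\tag{9}$$

Assume $|w-\theta|>1/4$. Choose $k_1\ge k_0$ so large that, for all $k\ge k_1$, no term of $I_k$ has been used and $N_{k+1}\ge2N_k$. Consider the levels $k\ge k_1$ for which $(-1)^k$ is the sign of $\theta-w$. In increasing order of $k$, schedule $\lfloor N_k/2\rfloor$ cascades of each such level.

These cascades can be supplied with distinct terms. Their steps in the intervals $I_l$ are taken to be even terms, and the total demand on $I_l$ is at most $\sum_{k_1\le k\le l}N_k/2\le N_l$. Their first steps are taken to be odd terms. The interval $J_j$ has length $\gamma_j\eta_j\ge\gamma_j\gamma_{j+1}\xi_j/2$, whereas consecutive odd terms of order $\xi_j$ differ by $O(\xi_j^2)$. So at any moment $J_{2K}$ contains an unused odd term for every large $K$.

Carry out the cascades one at a time. For each, first set aside its terms. Then perform a return that avoids these and all used terms, with $\delta\le e_k/4$ so small that Step 2 applies. Then run the cascade. Such a round moves $w$ towards $\theta$ by an amount between $e_k/4$ and $4e_k\le1/4$. By (9), after finitely many rounds $|w-\theta|\le1/4$, and we stop.

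**Step 4.** *There is a rearrangement for which $\{z^n\}$ diverges.*

*Proof of Step 4.* We proceed in stages $s=1,2,\dots$, each beginning with $|w|\le2$. At stage $s$, first apply the unused term of smallest index. By (8), now $|w|\le4$. Next apply Step 3 with $\theta=(-1)^s$. Finally perform a return with $\delta=1/8$. During this return $|w-\theta|\le3/8$. Taking $T$ large, we ensure that at its end the third coordinate of $z^n$ is within $1/2$ of $\theta$.

Every term is used exactly once. The third coordinate of $z^n$ is infinitely often at least $1/2$ and infinitely often at most $-1/2$. ∎

**Remark 2** Theorems 1–3 and Lemma 2 give the table in the introduction. The case $\alpha=1/p$ shows that, for $m\ge3$ and $\tau<1$, no exponent larger than $p$ can be used in (1). In these examples the averages wander along the solution set. By (4), this is the only way the method can fail on a compact set.

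The third dimension in Theorem 3 cannot be removed.

**Theorem 4** Let Assumption 1 hold with $C$ compact, and let $\{\lambda_n\}$ be a step sequence, in any order, with $\sum\lambda_n^{1+\tau}<\infty$. If $m\le2$, or if $S\cap\operatorname{ri}C\ne\emptyset$, then $\{z^n\}$ converges to a solution.

*Proof* **Step 1.** *The conclusion holds if $S$ is a singleton or meets $\operatorname{ri}C$.*

*Proof of Step 1.* The first case follows from (4). In the second, take $\bar x\in S\cap\operatorname{ri}C$ in Lemma 3. As $\{V_n\}$ is bounded, there is $M'$ such that $V_{n+1}\le V_n-rh_n$ whenever $h_n\ge M'\lambda_n$. For the other indices, Lemma 2(b) and Proposition 1 give $V_{n+1}\le V_n+O(\lambda_n^{1+\tau})$. So $h_n$ is summable over indices of the first kind. By (5), $\sum\lambda_nh_n^\tau<\infty$, and Lemma 2(c) applies.

In the remaining case $C$ is two-dimensional and $S$ is a nondegenerate segment in its boundary. Choose orthonormal coordinates $(\xi,\eta)$ with $S\subset\{\eta=0\}$ and $C\subset\{\eta\ge0\}$.

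**Step 2.** *Every cluster point of $\{x^n\}$ lies in $S$.*

*Proof of Step 2.* We use the interpolation technique of stochastic approximation [4]. Let $t_n=\sum_{k<n}\lambda_k$, and let $X$ be the piecewise affine curve with $X(t_n)=x^n$. Summing Lemma 2(b) with $y=x^k$ gives $\|x^n-x^k\|^2=O(t_n-t_k)$ for $n>k$. So $X$ is $\frac12$-Hölder.

Let $x^{n_i}\to q$. By the Arzelà–Ascoli theorem, a subsequence of $X(t_{n_i}+\cdot)$ converges locally uniformly to a curve $Y:\mathbb R\to C$ with $Y(0)=q$. Since $\lambda_n,h_n\to0$, Lemma 2(b) yields
$$\|Y(t)-y\|^2\le\|Y(s)-y\|^2+2\int_s^tf(Y(\vartheta),y)\,d\vartheta\qquad(s<t,\ y\in C).\tag{10}$$
By Proposition 1, the distance from $Y(t)$ to each solution is nonincreasing. A point of $C$ is determined by its distances to the two endpoints of $S$, so $Y(s)$ has a limit $q_-$ as $s\to-\infty$. Taking $t=s+1\to-\infty$ in (10) gives $q_-\in S$. Therefore
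$$\|q-q_-\|\le\lim_{s\to-\infty}\|Y(s)-q_-\|=0.$$

**Step 3.** *For each $q\in\operatorname{ri}S$, we have $h_n=O(\lambda_n)$ over the indices for which $x^n$ is sufficiently close to $q$.*

*Proof of Step 3.* Translate so that $q=0$. Choose a rectangle $R=[-\rho,\rho]\times[0,\rho]\subset C$ whose lower side lies in $S$, and let $B$ bound $|f|,|f_1|,|f_2|$. Proposition 1 and convexity give $f(x,y)\le B\eta'/\rho$ for all $x\in C$ and $y=(\xi',\eta')\in R$.

Let $x=(\xi,\eta)$ with $\eta>0$ and $\|x\|\le\rho/2$, and let $\zeta_i$ be a subgradient of $f_i(x,\cdot)$ at $x$. The disc of radius $\eta$ about $x$ lies in $R$, and $f(x,\cdot)\le2B\eta/\rho$ on it. Hence $\|\zeta_1+\zeta_2\|\le2B/\rho$. Since also $\langle\zeta_i,y-x\rangle\le B$ on $C$ for both $i$, we get
$$|\langle\zeta_i,y-x\rangle|\le B+\frac{2B}\rho\operatorname{diam}C\quad\forall y\in C.$$
As $C$ contains a disc, $\|\zeta_i\|\le B'$ with $B'$ independent of $x$. Thus $f_i(x,y)\ge-B'\|y-x\|$ on $C$, and by continuity this also holds when $\eta=0$.

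If $\|x^n\|\le\rho/4$ and $n$ is large, both half-steps start within $\rho/2$ of $0$. Then (3) gives $h_n\le B'\lambda_n$.

**Step 4.** *The sequence $\{x^n\}$ converges.*

*Proof of Step 4.* Since $\|x^{n+1}-x^n\|\to0$, the cluster set is a connected subset of $S$. If it is not a singleton, it contains some $q\in\operatorname{ri}S$. By Step 3 and Lemma 2(b),
$$\|x^{n+1}-q\|^2\le\|x^n-q\|^2+O(\lambda_n^{1+\tau})$$
whenever $x^n$ is near $q$. The errors are summable, so after a sufficiently late and close visit the iterates stay in any prescribed neighbourhood of $q$. Hence $x^n\to q$, a contradiction. So $\{x^n\}$, and with it $\{z^n\}$, converges to a point of $S$. ∎

## 5 Conclusion

For $0<\tau<1$, the ergodic-splitting method has two critical exponents. The exponent $1+\tau$ is exact for nonincreasing steps in $\mathbb R^m$, $m\ge2$, and for all step sequences on compact planar sets. The exponent $2/(2-\tau)$ of [8] is optimal for arbitrarily ordered steps from dimension three on, and it is necessary even for nonincreasing steps in infinite dimension. Our counterexamples use both components, so the exact thresholds for the unsplit case $f_2=0$ are not determined here.

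## References

1. Anh, P.K., Hai, T.N.: Splitting extragradient-like algorithms for strongly pseudomonotone equilibrium problems. Numer. Algorithms 76, 67–91 (2017)
2. Anh, P.N., Hai, T.N., Tuan, P.M.: On ergodic algorithms for equilibrium problems. J. Global Optim. 64, 179–195 (2016)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
4. Benaïm, M.: Dynamics of stochastic approximation algorithms. In: Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, pp. 1–68. Springer (1999)
5. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student 63, 123–145 (1994)
6. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland (1973)
7. Duc, P.M., Le, X.T.: A splitting subgradient algorithm for solving equilibrium problems involving the sum of two bifunctions and application to Cournot-Nash model. RAIRO Oper. Res. 55, S1395–S1410 (2021)
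8. Hai, T.N.: A hybrid ergodic-splitting method for pseudo-monotone equilibrium problems. Preprint (2015)
9. Hai, T.N., Vinh, N.T.: Two new splitting algorithms for equilibrium problems. Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. 111, 1051–1069 (2017)
10. Iusem, A.N.: On the maximal monotonicity of diagonal subdifferential operators. J. Convex Anal. 18, 489–503 (2011)
11. Ma, J., Chen, Y.: A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418 (2026)
12. Mastroeni, G.: On auxiliary principle for equilibrium problems. In: Equilibrium Problems and Variational Models, pp. 289–298. Kluwer (2003)
13. Muu, L.D., Duc, P.M., Le, X.T.: Splitting gradient algorithms for solving monotone equilibrium problems. arXiv:1804.10372 (2018)
14. Muu, L.D., Le, X.T.: A splitting algorithm for fixed points of nonexpansive mappings and equilibrium problems. arXiv:1805.02137 (2018)
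15. Passty, G.B.: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. 72, 383–390 (1979)
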